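# What a Known Treatment DAG Is Worth: Sharp Root-n Thresholds for Constant Effects of Binary Composite Treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

PACE (Mondal, Majumder and Chaoji, 2026) estimates composite treatment effects using a known DAG over the treatments. We determine how much such a graph can help *any* method once the assignment and outcome models must be estimated. We take a fixed number of binary treatments with strict overlap, and a main effect or interaction that is constant in the covariates. Suppose that the outcome regression is $\beta$-Hölder, the assignment probabilities are $s$-Hölder, and the covariate density on $[0,1]^D$ is bounded above and below. Then root-$n$ estimation is possible if and only if $\beta+\nu s\ge D/2$. Given only fitted models with small errors $\delta$ and $\varepsilon$, the worst-case minimax error has order $n^{-1/2}+\delta\varepsilon^{\nu}$. Without a graph, $\nu=1$. Uniformly over assignment rules, $\nu$ is a domination number of the graph. Near a nondegenerate rule it is a second invariant, which can be arbitrarily larger. In that local setting, when all effects are constant, a main effect gains exactly when the treatment's ancestral graph contains an unshielded collider. On a polytree, its exponent is the number of root ancestors. If every effect may vary with the covariates, lower bounds with exponent one hold for average effects on every DAG.

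## 1 Introduction

Many decisions set several variables at once, and it is often known which of them influence which others. Mondal, Majumder and Chaoji [1] turn this knowledge into an algorithm, PACE. It fits one conditional model per treatment, adds synthetic rows until the treatments look independent, and imputes their outcomes. The accompanying generalization bound treats the conditionals as exact and the imputations as unbiased. The authors list as a limitation that the graph simplifies only the treatment coordinates and leaves high-dimensional covariates difficult.

We ask how far a known graph can improve estimation when these models are inexact. Three obstacles arise: (i) the graph restricts the assignment and says nothing about the outcome; (ii) for one binary treatment, double robustness is already optimal; and (iii) the effects are estimated jointly, so a poorly estimated effect could contaminate the others.

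### 1.1 Related Work and Existing Gaps

**Multiple treatments.** Single-cause perturbation [2] and PACE [1] use a treatment DAG for augmentation. Xiang et al. [3] apply double machine learning [4] to several treatments and their interactions.

**Limits for one treatment.** Robins et al. [5, 6] established the threshold $\beta+s\ge D/2$ for doubly robust functionals. In the structure-agnostic framework of [7], Jin, Mackey and Syrgkanis [8] proved double machine learning optimal for a partially linear model with a binary treatment. Refinements are possible when the learners themselves are available [9, 10].

**Higher-order robustness.** Faster rates can come from independent non-Gaussian treatment noise [8, 11]. Vansteelandt et al. [12] obtained multiply robust interaction estimators for two conditionally independent exposures. Sun, Liu and Tchetgen Tchetgen [13] use products of centered independent variables as instruments. A recent estimator [14] has a bias that multiplies the outcome error by several weighting errors. We do not claim such product instruments as new.

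To our knowledge, the best possible order of robustness under a general treatment DAG, and the resulting smoothness threshold, have not been determined.

### 1.2 Our Approach and Contributions

Confounding that is too fine for the data to resolve can imitate a treatment effect. We count how many nodes of the graph it must disturb simultaneously to do so. This count controls both the lower and the upper bounds.

We borrow three devices: projection away from higher-order scores [15, 16], undersmoothing with separate sample folds [17], and lower bounds from randomly signed bumps [6, 18].

**Contributions.** For constant effects of binary treatments, under the assumptions of Section 2:

- We prove lower bounds for every DAG and construct estimators that match them, in rate for fitted models (Theorem 3.4) and in the root-$n$ threshold for smooth models (Theorem 3.5).
- We evaluate the exponents graphically for several classes of DAGs when all effects are constant (Theorem 3.3). Near nondegenerate assignment rules, even a main effect can have an arbitrarily large exponent.
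- We show that some restriction on effect heterogeneity is necessary for these gains (Proposition 3.6).

## 2 Problem Setup

We observe $n$ independent copies of $(X,T,Y)$, with $X\in[0,1]^D$ and $T\in\Omega=\{-1,1\}^K$. The characters $\chi_S(t)=\prod_{k\in S}t_k$ form an orthonormal basis of $\mathbb R^\Omega$ for $\langle f,f'\rangle=2^{-K}\sum_t f(t)f'(t)$.

**Causal structure.** The nodes of the DAG $G$ are numbered topologically. The *family* of $k$ is $\mathrm{fa}(k)=\{k\}\cup\mathrm{pa}(k)$. We write $\mathrm{pa}(J)$ and $\mathrm{fa}(J)$ for unions over $k\in J$. The set $\mathrm{an}(S)$ consists of $S$ and its ancestors. An *unshielded collider* is a pattern $i\to c\leftarrow j$ with $i,j$ nonadjacent. A *polytree* is a DAG with no undirected cycle.

A *mechanism* is a vector $e=(e_{k,a})$ with entries in $(-1,1)$, indexed by nodes $k$ and parent configurations $a$. Let $\mathcal E$ be the set of mechanisms, and put
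$$p_e(t)=\prod_{k=1}^K\frac{1+t_k\,e_{k,t_{\mathrm{pa}(k)}}}{2}.$$
A *design* is a measurable map $e:[0,1]^D\to\mathcal E$.

**Assumption 2.1 (Sampling).** Unconfoundedness and no interference hold, so $\mu(x,t)=\mathbb E[Y\mid X=x,T=t]$ is the mean potential outcome. Also $\operatorname{Var}(Y\mid X,T)\le1$, and $X$ has an unknown density with values in $[1/L,L]$, where $L>1$.

**Assumption 2.2 (Known DAG).** $T\mid X=x\sim p_{e(x)}$ for an unknown design $e$.

**Assumption 2.3 (Constant effects).** A known family $\mathcal H\ni\emptyset$, closed under taking subsets, lists the terms that may vary with $x$. With $F=\operatorname{span}\{\chi_H:H\in\mathcal H\}$,
$$\mu(x,t)=g(x,t)+\sum_{R\notin\mathcal H}\theta_R\chi_R(t),\qquad g(x,\cdot)\in F,\quad|\theta_R|\le1.$$

The choice $\mathcal H=\{\emptyset\}$ makes all effects constant, as in the controlled synthetic benchmark of [1]. Adding the singletons allows heterogeneous main effects.

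**Assumption 2.4 (Overlap).** One of the following holds.

- *Global setting:* $|e_{k,a}(x)|\le1-\eta$ everywhere, for a fixed $\eta\in(0,1/2)$.
- *Local setting:* $\sup_x|e(x)-e^\circ(x)|_\infty\le r$, for a fixed $C^\infty$ reference design $e^\circ$ and a sufficiently small fixed $r>0$.

**Learning objective.** For $S\notin\mathcal H$ and a class $\mathcal P$ of laws, we study
$$\mathfrak R_n(\mathcal P)=\inf_{\hat\theta}\sup_{P\in\mathcal P}\mathbb E_P|\hat\theta-\theta_S|.$$
The infimum includes every augmentation method, with any budget. Constants $c,C>0$ may depend on the fixed parameters of the class, including $G$ and $e^\circ$. They do not depend on $n$, the fitted models, or their errors.

## 3 Orders of Robustness for Composite Effects

### 3.1 Intuition from a Collider

Take $T_1\to T_3\leftarrow T_2$ and $\mathcal H=\{\emptyset\}$. Following [12, 13], let $Z=(T_1-\hat e_1(X))(T_2-\hat e_2(X))$. Its conditional mean is $(e_1-\hat e_1)(e_2-\hat e_2)$. Errors $\delta$ in the baseline and $\varepsilon$ in the assignment therefore interact only at order $\delta\varepsilon^2$.

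With exact fits, $\mathbb E[ZY\mid X]$ equals
$$\frac{(1-e_1^2)(1-e_2^2)}4\Big(4\theta_{12}+\sum_{a\in\{\pm1\}^2}a_1a_2\,e_{3,a}(X)\big(\theta_3+\theta_{13}a_1+\theta_{23}a_2+\theta_{123}a_1a_2\big)\Big).$$
If $1$ and the four functions $e_{3,a}$ are linearly independent, this determines the main effect $\theta_3$. The independence of two parents can thus protect the effect of their child.

### 3.2 Key Idea

Let $V_j(e)$ be the span of the functions $\phi\,\partial^\alpha p_e/p_e$, where $\phi\in F$ and $\partial^\alpha$ is a derivative in $e$ of order at most $j$. Informally, these are the outcome patterns that confounding at $j$ nodes can imitate. Let $\mathcal E^\circ$ be the set of mechanisms at which every $V_j(e)$ has its maximal dimension. It is open and has full measure (Lemma A.1). A constant effect must be imitated at all covariate values at once, which leads to
$$U_j=\bigcap_{e\in\mathcal E^\circ}V_j(e).$$

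**Definition 3.1 (Exponents).**
$$\gamma(S)=\min\{|J|:S\setminus\mathrm{fa}(J)\in\mathcal H\},\qquad\kappa(S)=\min\{j:\chi_S\in U_j\}.$$

Both vanish on $\mathcal H$, and otherwise $1\le\gamma(S)\le\kappa(S)\le K$. For $\mathcal H=\{\emptyset\}$, $\gamma(S)$ is the least number of families covering $S$, a directed domination number.

**Definition 3.2 (Nondegeneracy).** A reference design is *nondegenerate* if it takes values in $\mathcal E^\circ$ and $\bigcap_xV_j(e^\circ(x))=U_j$ for all $j$.

Almost every choice of $2^K$ mechanisms has this intersection property (Lemma A.1), so nondegenerate designs exist for every DAG. For the collider above, nondegeneracy is exactly the stated linear independence.

### 3.3 Reading the Exponents from the Graph

Let $\rho(S)$ be the number of parentless nodes in $\mathrm{an}(S)$. Let $\mathrm{ind}(A)$ be the largest size of a pairwise nonadjacent subset of $A$.

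**Theorem 3.3 (Graphical Form).** *Let $\mathcal H=\{\emptyset\}$ and $S\ne\emptyset$.*

*(a) $\max\{\gamma(S),\rho(S)\}\le\kappa(S)\le\mathrm{ind}(\mathrm{an}(S))$.*

*(b) If $\mathrm{an}(S)$ contains no unshielded collider, then $\kappa(S)=\mathrm{ind}(S)$.*

*(c) $\kappa(\{k\})\ge2$ if and only if $\mathrm{an}(\{k\})$ contains an unshielded collider.*

*(d) On a polytree, $\kappa(\{k\})=\rho(\{k\})$.*

*(Proof in Appendix B.)*

### 3.4 Estimation Procedure

Write $\nu=\gamma$ in the global setting and $\nu=\kappa$ in the local setting. Let $\Pi_j(e)$ be the orthogonal projection onto $V_j(e)^\perp$. Lemma A.1 supplies a polynomial $\pi$, positive on $\mathcal E^\circ$, that clears the denominators of these projections. For each $S\notin\mathcal H$, define
$$c_S(e)=\chi_S\quad\text{(global)},\qquad c_S(e)=\pi(e)\,\Pi_{\kappa(S)-1}(e)\chi_S\quad\text{(local)}.$$
Given approximations $\tilde g,\tilde e$ and a positive weight $w(x)$, the procedure has three steps.

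1. **Form instruments.** Set $\psi_S(x,t)=w(x)\,c_S(\tilde e(x))(t)\big/\big(2^Kp_{\tilde e(x)}(t)\big)$.
2. **Estimate moments.** For $S,R\notin\mathcal H$, estimate $\Gamma_{SR}=\mathbb E[\psi_S\chi_R]$ and $y_S=\mathbb E[\psi_S(Y-\tilde g)]$.
3. **Solve.** Return $\hat\Gamma^{-1}\hat y$, clipped coordinatewise to $[-1,1]$. Return zero if $\hat\Gamma$ is singular.

With fitted models, we take $w=1$ and use sample means. Under smoothness, $\tilde g$ and $\tilde e$ are *population* local polynomial fits on about $n$ cells. A suitable weight makes the moments polynomials in cell averages, and hence estimable without bias (Appendix C.3).

### 3.5 Sample Complexity

Fix a bounded $F$-valued fit $\hat g$ and a design $\hat e$ satisfying Assumption 2.4. Let $\mathcal P_{\rm fit}$ contain the laws satisfying Assumptions 2.1–2.4 for which $|g-\hat g|_\infty$ and $|e-\hat e|_\infty$ have $L^{K+1}(P_X)$ norms at most $\delta$ and $\varepsilon$.

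**Theorem 3.4 (Fitted Models).** *Consider the global setting, or the local setting with $e^\circ$ nondegenerate. There is $\varepsilon_0>0$ such that, for $0<\delta\le1$ and $0<\varepsilon\le\varepsilon_0$,*
$$c\big(n^{-1/2}+\delta\varepsilon^{\nu(S)}\big)\le\mathfrak R_n(\mathcal P_{\rm fit})\le C\big(n^{-1/2}+\delta\varepsilon^{\nu(S)}\big).$$
*The upper bound holds for all fits. The lower bound holds for every $\hat g$, with $\hat e=e^\circ$ in the local setting and a suitable constant $\hat e$ in the global setting (proof in Appendices C and D).*

For $\beta,s>0$, let $\mathcal P_{\rm smooth}$ contain the laws satisfying Assumptions 2.1–2.4 with Hölder norms $\|g(\cdot,t)\|_{C^\beta}\le L$ and $\|e_{k,a}\|_{C^s}\le L$. In the local setting, $L$ is required to exceed the $C^s$ norms of the entries of $e^\circ$.

**Theorem 3.5 (Root-$n$ Threshold).** *Consider the global setting, or the local setting with $e^\circ$ nondegenerate. With $\sigma=\beta+\nu(S)s$,*
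$$c\big(n^{-1/2}+n^{-2\sigma/(2\sigma+D)}\big)\le\mathfrak R_n(\mathcal P_{\rm smooth})\le C\big(n^{-1/2}+n^{-\sigma/D}\big).$$
*In particular, $\mathfrak R_n(\mathcal P_{\rm smooth})=O(n^{-1/2})$ if and only if $\beta+\nu(S)s\ge D/2$ (proof in Appendices C and D).*

A complete DAG imposes no restriction and has $\gamma=\kappa=1$. Knowing $G$ therefore raises the covariate dimension that permits root-$n$ estimation from $2(\beta+s)$ to $2(\beta+\nu s)$, and no method can go further.

**Proposition 3.6 (Limits at Every Design).** *Consider the local setting with any reference design, and take $\hat e=e^\circ$.*

*(i) If $\mathcal H=\{\emptyset\}$, both lower bounds above hold with exponent $\mathrm{ind}(\mathrm{an}(S))$. In cases (b) and (d) of Theorem 3.3 they hold with exponent $\kappa(S)$.*

*(ii) If $\mathcal H$ contains all subsets, take the average effect $\mathbb E\langle\mu(X,\cdot),\chi_S\rangle$ as the target. For every DAG, $\mathfrak R_n(\mathcal P_{\rm fit})\ge c\delta\varepsilon$, and the lower bound of Theorem 3.5 holds with $\sigma=\beta+s$.*

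*(Proof in Appendix D.)*

## 4 Examples

Throughout this section $\mathcal H=\{\emptyset\}$.

**RQ1: Which effects gain?** Definition 3.1 and Theorem 3.3 give the following values.

| Graph | Effect | $\gamma$ | $\kappa$ |
|---|---|---|---|
| Complete | any | 1 | 1 |
| Chain or outward star | any main effect | 1 | 1 |
| Outward star | interaction of $m$ leaves | $m$ | $m$ |
| Chain | interaction of all $K$ nodes | $\lceil K/2\rceil$ | $\lceil K/2\rceil$ |
| IHDP graph of [1], $T_1\to T_4\leftarrow T_2$ | main effect of $T_4$ | 1 | 2 |
| Inward tree with $m$ parentless nodes | main effect of the sink | 1 | $m$ |

**RQ2: What does an extra edge cost?** Take the IHDP graph with $\beta=s=1$, near a nondegenerate design. The main effect of $T_4$ is root-$n$ estimable exactly when $D\le6$. If the edge $T_1\to T_2$ must also be allowed, the limit falls to $D\le4$.

**RQ3: Does alignment alone provide this robustness?** Suppose the augmented treatments are exactly uniform and independent of $X$. Adding $\delta\chi_S$ to each imputed label moves the population least-squares coefficient of $\chi_S$ by $\delta$ times the fraction of synthetic rows. Regression on imputed labels thus transmits this error at first order, even under perfect alignment.

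## 5 Conclusion

For constant effects of binary treatments, a known DAG raises the assignment error to a graph-dependent power, and multiplies the assignment smoothness by that power in the root-$n$ threshold. The best power is $\gamma$ uniformly over designs and $\kappa$ near a nondegenerate design. The covariate limitation noted in [1] can therefore be relaxed by an exact amount for these effects. It persists under unrestricted heterogeneity.

**Limitations and future work.** Below the threshold, the two bounds of Theorem 3.5 differ, and we do not determine the exact rate. We have no closed graphical formula for $\kappa$ on general DAGs. The constants may grow quickly with $K$ and deteriorate near degenerate designs. The smoothness estimator is designed to prove attainability and has not been tested in practice.

# Appendix

## A Structure of the Spaces $V_j$

Put $\Phi_k=t_k-e_{k,t_{\mathrm{pa}(k)}}$ and $\Phi_J=\prod_{k\in J}\Phi_k$. Direct calculation gives
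$$(1-e_{k,a}^2)\,\partial_{k,a}p_e=\mathbf 1\{t_{\mathrm{pa}(k)}=a\}\,\Phi_k\,p_e.\tag{1}$$
Differentiating twice at the same node gives zero, and the ratios $\partial_{k,a}p_e/p_e$ at distinct nodes multiply. Hence
$$V_j(e)=\operatorname{span}\{\phi\,v\,\Phi_J:\ \phi\in F,\ |J|\le j,\ v\text{ a function of }t_{\mathrm{pa}(J)}\}.\tag{2}$$

Order subsets by $\sum_{k\in R}2^k$. For $I\subseteq R$,
$$\chi_{R\setminus I}\Phi_I=\chi_R+\sum_{R'\subseteq\mathrm{an}(R),\ R'\text{ earlier than }R}q_{R'}(e)\chi_{R'},\tag{3}$$
with polynomials $q_{R'}$. Indeed, in every other term of the expansion, the largest $k$ for which $e_{k,\cdot}$ was chosen disappears from the character, and larger indices are unaffected. Taking $I=R$ shows that the $\Phi_R$ form a basis. Thus $\kappa\le K$.

**Lemma A.1.**

*(a) There is a nonzero polynomial $\pi\ge0$ on $\mathcal E$ with $\mathcal E^\circ=\{\pi>0\}$, such that every $\pi\Pi_j$ is polynomial on $\mathcal E^\circ$.*

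*(b) $U_j=\operatorname{span}\{\chi_R:\kappa(R)\le j\}$. For almost every $(e^1,\dots,e^{2^K})$, we have $\bigcap_iV_j(e^i)=U_j$ for all $j$.*

*(c) For each $R$ there are smooth maps $\phi_\alpha:\mathcal E^\circ\to F$ with $\chi_Rp_e=\sum_{|\alpha|\le\kappa(R)}\phi_\alpha(e)\,\partial^\alpha p_e$.*

*(d) In either setting, with $e\in\mathcal E^\circ$ in the local one,*
$$\langle c_S(e),\chi_R\,\partial^\alpha p_e/p_e\rangle=0\quad\text{whenever }\nu(R)+|\alpha|<\nu(S).$$

*(e) For some mechanism $e$ with entries in $\{0,1/2\}$, there is $b\in V_{\gamma(S)}(e)$ with $\langle b,\chi_S\rangle=1$.*

*Proof.* (a) By (2), $V_j(e)$ is the column space of a polynomial matrix $M(e)$. Let $d$ be its maximal rank, and write $\det(zI+MM^\top)=z^{2^K-d}q_e(z)$. The polynomial $q_e(0)$ is nonnegative, and is positive exactly when the rank is $d$. In that case, diagonalizing $MM^\top$ gives $q_e(-MM^\top)=q_e(0)\Pi_j(e)$. Let $\pi$ be the product of these polynomials $q_e(0)$ over $0\le j\le K$.

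(b) For $\xi\in\Omega$, set $(\xi e)_{k,a}=\xi_ke_{k,\xi_{\mathrm{pa}(k)}a}$, with coordinatewise products. By (2), the map $b\mapsto b(\xi\,\cdot)$ carries $V_j(e)$ onto $V_j(\xi e)$. It therefore preserves $U_j$. Averaging $\chi_R(\xi)b(\xi\,\cdot)$ over $\xi$ extracts $\langle b,\chi_R\rangle\chi_R$, so $U_j$ is spanned by the characters it contains.

Now draw mechanisms independently and uniformly. If the current intersection contains some $b\notin U_j$, then $\pi\Pi_jb$ is a nonzero polynomial map. The next draw almost surely lowers the dimension. Thus $2^K$ draws suffice.

(c) The matrix with columns $\chi_H\partial^\alpha p_e/p_e$, for $H\in\mathcal H$ and $|\alpha|\le\kappa(R)$, is smooth and has constant rank on $\mathcal E^\circ$. Its pseudoinverse is therefore smooth. Apply it to $\chi_R$.

(d) In the local setting, differentiating (c) gives $\chi_R\partial^\alpha p_e/p_e\in V_{\kappa(R)+|\alpha|}(e)$. This space is orthogonal to $c_S(e)$.

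In the global setting, the function depends only on $R\cup\mathrm{fa}(J)$ for some $J$ with $|J|\le|\alpha|$. A nonzero inner product with $\chi_S$ forces $S\subseteq R\cup\mathrm{fa}(J)$, and hence $\gamma(S)\le\gamma(R)+|\alpha|$. Taking $R\in\mathcal H$ also shows that $\gamma\le\kappa$.

(e) Let $J$ attain $\gamma(S)$. Write $\chi_S=\chi_H\prod_{k\in J}f_k$, where $H\in\mathcal H$ and $f_k$ depends only on $\mathrm{fa}(k)$. Each $f_k$ equals $t_kv_k+(t_k-\frac12)v_k'$ for functions $v_k,v_k'$ of the parents. Expanding expresses $\chi_S$ as a sum of elements of spaces $V_{|J|}(e)$ with entries of $e$ in $\{0,1/2\}$. Some summand is not orthogonal to $\chi_S$. Rescale it. ∎

## B Derivation of Theorem 3.3

**Upper bounds on $\kappa$.** Let $\mathcal A_j$ consist of the $b\in\mathbb R^\Omega$ with $bp_e=\mathcal Dp_e$ on $\mathcal E$, where $\mathcal D$ is a differential operator in $e$ of order at most $j$ with polynomial coefficients not depending on $t$. Then $\mathcal A_j\subseteq U_j$. Moreover,
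$$\mathcal A_i\mathcal A_j\subseteq\mathcal A_{i+j},\tag{4}$$
since $b'bp_e=\mathcal D(b'p_e)=\mathcal D\mathcal D'p_e$. Equation (1) and the identity $t_k=\Phi_k+e_{k,t_{\mathrm{pa}(k)}}$ give the following rule.

(∗) If all functions of $t_{\mathrm{pa}(k)}$ lie in $\mathcal A_j$, then all functions of $t_{\mathrm{fa}(k)}$ lie in $\mathcal A_{\max(j,1)}$.

For a set $R$, repeatedly select its largest remaining node and delete that node's family. The selected set $I(R)$ is pairwise nonadjacent, and $R\setminus I(R)\subseteq\mathrm{pa}(I(R))$.

For (a), let $R\subseteq\mathrm{an}(S)$ and $I=I(R)$. By (1), $\chi_{R\setminus I}\Phi_Ip_e$ is a combination of derivatives of $p_e$ of order $|I|$, with polynomial coefficients. Induction using (3) gives $\chi_R\in\mathcal A_{\mathrm{ind}(\mathrm{an}(S))}$.

For (b), every parent set in $\mathrm{an}(S)$ is a clique. If nonempty, it lies in the family of its largest member. By (∗) and induction, every function of a family in $\mathrm{an}(S)$ lies in $\mathcal A_1$. The families of $I(S)$ cover $S$, so (4) gives $\chi_S\in\mathcal A_{\mathrm{ind}(S)}$.

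For (d), distinct parents in a polytree have disjoint ancestral sets. Thus (4), (∗) and induction give $t_k\in\mathcal A_{\rho(\{k\})}$.

**Lower bounds on $\kappa$.** Under $p_e$, the variable $\Phi_k$ has mean zero given all preceding nodes in any topological order.

For (a), let $R$ be the parentless nodes of $\mathrm{an}(S)$. We claim that $\mathbb E_e[v\Phi_J\Phi_R]=0$ for every generator in (2) with $|J|<|R|$. List all parentless nodes first. If $J$ contains any other node, condition on everything before its last one. Otherwise $v$ is constant, and a node of $R\setminus J$ contributes an independent centered factor.

If $\kappa(S)<|R|$, the polynomial $e\mapsto\mathbb E_e[\chi_S\Phi_R]$ therefore vanishes on $\mathcal E^\circ$, and hence on the closure of $\mathcal E$. Now let every node of $\mathrm{an}(S)\setminus S$ choose one child in $\mathrm{an}(S)$. Make parentless nodes fair. Set each other node equal to the product of the parents that chose it, with the empty product equal to 1. Following the choices takes each node of $R$ to exactly one node of $S$. So $\chi_S(T)=\chi_R(T)=\Phi_R(T)$, and the polynomial equals 1, a contradiction.

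For (b), suppose $\chi_S\in V_j(e)$, and take conditional expectations given $T_{\mathrm{an}(S)}$. Listing $\mathrm{an}(S)$ first shows that generators with $J\not\subseteq\mathrm{an}(S)$ disappear. The others are unchanged. Hence $S\subseteq\mathrm{fa}(J)$ for some $J\subseteq\mathrm{an}(S)$ with $|J|\le j$. These families are cliques, so $j\ge\mathrm{ind}(S)$.

For (c), one direction follows from (b). For the other, take an unshielded collider $i\to c\leftarrow j$ in $\mathrm{an}(\{k\})$, with $i<j$. If $t_k\in U_1$, then for each $e\in\mathcal E^\circ$ we can write $t_k=\text{const}+\sum_lv_l(t_{\mathrm{pa}(l)})\Phi_l$. It follows that
$$\mathbb E_e[T_k\mid t_1,\dots,t_j]-\mathbb E_e[T_k\mid t_1,\dots,t_{j-1}]=v_j\Phi_j$$
does not depend on $t_i$. The left side is polynomial in $e$, so this property extends to the closure of $\mathcal E$. Set $T_c=T_iT_j$, copy $T_c$ along a directed path to $k$, and make all other nodes fair. The left side is then $t_it_j$, a contradiction.

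The lower bound in (d) is part of (a). ∎

## C Derivation of the Upper Bounds

### C.1 Bias of the population solution

Call a design *admissible* if it satisfies Assumption 2.4 with $\eta/2$ in place of $\eta$, or $2r$ in place of $r$.

In the local setting, let $b\neq0$ lie in the span of the characters with $\kappa=j\ge1$. Then $b\notin U_{j-1}$ by Lemma A.1(b). Nondegeneracy, continuity and compactness of the unit sphere give
$$\int\pi(\tilde e(x))\,\|\Pi_{j-1}(\tilde e(x))b\|^2\,dx\ge c\|b\|^2\tag{5}$$
for $\tilde e=e^\circ$. We take $r$ small enough that every admissible design takes values in a fixed compact subset of $\mathcal E^\circ$ and satisfies (5) with a smaller $c$.

**Lemma C.1.** *Let $\tilde e$ be admissible, let $\tilde g$ be $F$-valued, and let $w$ lie between two positive constants. Suppose that $\tilde g$ and $\tilde e$ have $L^{K+1}(P_X)$ errors at most $\delta$ and $\varepsilon$. For sufficiently small $\varepsilon>0$,*
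$$\|\Gamma^{-1}\|\le C,\qquad|(\Gamma^{-1}y)_S-\theta_S|\le C\delta\varepsilon^{\nu(S)}.$$

*Proof.* Put $\Delta=|e(X)-\tilde e(X)|_\infty\le2$. Since $p_e$ is a polynomial of degree $K$, Taylor's formula and Lemma A.1(d) give
$$\begin{aligned}\mathbb E[\psi_S\chi_R\mid X]&=w\sum_{|\alpha|\le K}\frac{(e-\tilde e)^\alpha}{\alpha!}\big\langle c_S(\tilde e),\chi_R\,\partial^\alpha p_{\tilde e}/p_{\tilde e}\big\rangle\\&=w\langle c_S(\tilde e),\chi_R\rangle+O\big(\Delta^{\max\{1,\nu(S)-\nu(R)\}}\big).\end{aligned}\tag{6}$$
The leading term vanishes when $\nu(R)<\nu(S)$.

Let $z=y-\Gamma\theta$, so that $z_S=\mathbb E[\psi_S(g-\tilde g)]$. Expand $g-\tilde g$ in the characters of $\mathcal H$. Equation (6) and Hölder's inequality give $|z_S|\le C\delta\varepsilon^{\nu(S)}$.

Define $\Gamma^0_{SR}=\mathbb E[w\langle c_S(\tilde e),\chi_R\rangle]$, and group indices by $\nu$. This matrix is bounded and block triangular. Its diagonal blocks are symmetric with eigenvalues at least $c$. In the global setting they equal $(\mathbb Ew)I$. In the local setting, use (5) and the lower bounds on $w$ and the density. Since $\Gamma=\Gamma^0+O(\varepsilon)$, we obtain $\|\Gamma^{-1}\|\le C$.

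To keep the different orders separate, let $\Lambda=\operatorname{diag}(\varepsilon^{\nu(S)})$. By (6),
$$(\Lambda^{-1}\Gamma\Lambda)_{SR}=\begin{cases}O(1),&\nu(R)<\nu(S),\\\Gamma^0_{SR}+O(\varepsilon),&\nu(R)=\nu(S),\\O(\varepsilon),&\nu(R)>\nu(S).\end{cases}$$
This matrix is also within $O(\varepsilon)$ of a bounded block triangular matrix with the same diagonal blocks, so its inverse is bounded. Therefore
$$\Lambda^{-1}\Gamma^{-1}z=(\Lambda^{-1}\Gamma\Lambda)^{-1}\Lambda^{-1}z=O(\delta).\qquad∎$$

### C.2 Fitted models

Suppose that $\delta\le1$ and
$$\mathbb E\|\hat\Gamma-\Gamma\|^2+\mathbb E\|\hat y-y\|^2\le C/n.\tag{7}$$
The vector $\bar\theta=\Gamma^{-1}y$ is bounded. Outside an event of probability $O(1/n)$, we have $\|\hat\Gamma^{-1}\|\le2\|\Gamma^{-1}\|$ and
$$\hat\Gamma^{-1}\hat y-\bar\theta=\hat\Gamma^{-1}\big(\hat y-y-(\hat\Gamma-\Gamma)\bar\theta\big).$$
Clipping never increases the error and bounds it by 2. Hence
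$$\mathbb E|\hat\theta_S-\theta_S|\le C\big(n^{-1/2}+\delta\varepsilon^{\nu(S)}\big).\tag{8}$$

For Theorem 3.4, take $w=1$, $\tilde e=\hat e$ and $\tilde g=\hat g$. The instruments are bounded and $\mathbb E(Y-\hat g)^2\le C$, so sample means satisfy (7). ∎

### C.3 Smooth models

It suffices to consider large $n$. Partition $[0,1]^D$ into cubes of side $h=1/\lceil n^{1/D}\rceil$. Let $\varphi(x)$ list the monomials of degree at most $\lceil\max(s,\beta)\rceil$ in the coordinates obtained by rescaling the cube of $x$ to the unit cube. For a cube $Q$, let $m_Q$ collect, over all $t$, the entries of
$$h^{-D}\mathbb E[\mathbf 1\{X\in Q,T=t\}\varphi\varphi^\top],\qquad h^{-D}\mathbb E[\mathbf 1\{X\in Q,T=t\}Y\varphi].$$

**Population fits.** On $Q$, let $\tilde\mu(\cdot,t)$ be the population least-squares fit of $Y$ on $\varphi(X)$ given $X\in Q$ and $T=t$. Let $\tilde g(x,\cdot)$ be the orthogonal projection of $\tilde\mu(x,\cdot)$ onto $F$. Let $\tilde e_{k,a}$ be the corresponding fit of $T_k$ given $X\in Q$ and $T_{\mathrm{pa}(k)}=a$.

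The normal equations have coefficients linear in $m_Q$. By overlap and the density bounds, their Gram matrices have eigenvalues in $[c,C]$. The fits therefore act as bounded operators in the supremum norm, and they reproduce polynomials. Comparison with Taylor polynomials gives
$$\|\tilde g-g\|_\infty\le Ch^\beta,\qquad\|\tilde e-e\|_\infty\le Ch^s.$$
In particular, $\tilde e$ is admissible.

**Clearing denominators.** Let $d(m_Q)$ be the product of all the Gram determinants. By Cramer's rule, $d\tilde e$ and $d\tilde g$ are polynomials in $(m_Q,\varphi(x))$. For $x\in Q$, set
$$w(x)=d(m_Q)^\ell\prod_{t\in\Omega}p_{\tilde e(x)}(t).$$
This weight lies between two positive constants. Since $c_S$ is polynomial, a sufficiently large fixed integer $\ell$ makes $\psi_S(x,t)$ and $\psi_S(x,t)\tilde g(x,t)$ known polynomials in $(m_Q,\varphi(x))$. Their coefficients do not depend on $n$ or on the law.

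**Unbiased estimation.** Let $q$ bound their degrees in $m_Q$. Split the data into folds $0,\dots,q$ of size $n'=\lfloor n/(q+1)\rfloor$. In each monomial, replace the $j$th factor from $m_Q$ by its sample version from fold $j$. Replace the outer expectations defining $\Gamma$ and $y$ by averages over fold 0. By independence of the folds, the resulting $\hat\Gamma$ and $\hat y$ are unbiased.

**Variance.** Each entry is a fixed linear combination of statistics
$$(n')^{-(v+1)}\sum_{i_0,\dots,i_v}h^{-Dv}\,\mathbf 1\{X_{i_0},\dots,X_{i_v}\text{ share a cube}\}\prod_{j=0}^vz_j(X_{i_j},T_{i_j},Y_{i_j}),$$
where $v\le q$, the index $i_j$ ranges over fold $j$, and $|z_j|\le1+|Y|$. Each summand has mean $O(1)$, and summands with disjoint indices are independent.

Two tuples sharing exactly $l\ge1$ indices involve $2v+2-l$ observations. These all lie in one cube with probability $O(h^{D(2v+1-l)})$. Each outcome appears at most twice, and $\mathbb E[Y^2\mid X,T]\le C$. The covariance is therefore $O(h^{D(1-l)})=O(n^{l-1})$. Such pairs form a fraction $O(n^{-l})$ of all pairs, so the variance is $O(1/n)$.

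This proves (7). Equation (8), with $\delta=Ch^\beta$ and $\varepsilon=Ch^s$, gives the upper bound of Theorem 3.5. ∎

## D Derivation of the Lower Bounds

### D.1 The construction

Let $e^\circ$ be a smooth design, $b\in\mathbb R^\Omega$ and $j\ge1$. Suppose that
$$b\,p_{e^\circ(x)}=\sum_{|\alpha|\le j}\phi_\alpha(x)\,\partial^\alpha p_{e^\circ(x)}\tag{9}$$
for smooth maps $\phi_\alpha:[0,1]^D\to F$. After discarding derivatives that vanish because a node is repeated, each $\alpha$ is a set of coordinates $\lambda=(k,a)$ at distinct nodes.

Choose a smooth $\omega\ge0$ supported in $[-1,1]^D$ whose integer translates sum to 1. Choose a smooth $B$ with values in $[0,1]$, equal to 1 on $[-1,1]^D$ and supported in $[-2,2]^D$. For $z\in\mathbb Z^D$ and $0<h\le1$, put $\omega_z(x)=\omega(x/h-z)$ and $B_z(x)=B(x/h-z)$.

Draw independent fair signs $u_{z,\alpha,\lambda}$ for $\lambda\in\alpha$, and write $u_{z,\alpha}=\prod_{\lambda\in\alpha}u_{z,\alpha,\lambda}$. For small $\delta,\varepsilon>0$, put $\tau=\delta\varepsilon^j$ and define
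$$e^u_\lambda=e^\circ_\lambda+\varepsilon\sum_z\sum_{\alpha\ni\lambda}B_z\,u_{z,\alpha,\lambda},\qquad\mu^u=\tau b-\tau\sum_{z,\alpha}\varepsilon^{-|\alpha|}\,\omega_z\,u_{z,\alpha}\,\phi_\alpha.\tag{10}$$
Then $|e^u-e^\circ|\le C\varepsilon$ and $|\mu^u|\le C\delta$.

Under $P^u_\pm$, let $X$ be uniform, let $T\sim p_{e^u(X)}$, and let $Y\in\{-1,1\}$ have conditional mean $\pm\mu^u(X,T)$. Every one of these laws has an assignment that factorizes over $G$. Put $Q_\pm=\mathbb E_u(P^u_\pm)^{\otimes n}$, and write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

**Lemma D.1.** *If $\delta$, $\varepsilon$ and $nh^D$ are below a sufficiently small constant, then $H^2(Q_+,Q_-)\le Cn^2h^D\tau^2$.*

*Proof.* Each sign enters only one factor of $p_{e^u}$, so $p_{e^u}$ is multilinear in the signs. Reading off a coefficient gives
$$\mathbb E_u[u_{z,\alpha}\,p_{e^u}]=(\varepsilon B_z)^{|\alpha|}\partial^\alpha p_{e^\circ}.$$
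Since $B_z=1$ on the support of $\omega_z$, equations (9) and (10) imply
$$\mathbb E_u[\mu^u(x,t)\,p_{e^u(x)}(t)]=0\quad\text{for all }x,t.\tag{11}$$

Condition on the covariates, and join two observations when their sup-distance is at most $4h$. Different connected components use disjoint signs, so they are independent under each mixture. A component with $m$ observations has likelihood
$$\ell_\pm=\mathbb E_u\prod_{i=1}^mp_{e^u(x_i)}(t_i)\,\frac{1\pm y_i\mu^u(x_i,t_i)}2\ \ge\ C^{-m}.$$
For $m=1$, (11) gives $\ell_+=\ell_-$. For general $m$, we claim that
$$|\ell_+-\ell_-|\le C^m\tau.\tag{12}$$

Each factor $p_{e^u(x_i)}(t_i)$ is a sum of at most $C$ sign monomials, and a monomial of degree $d$ has coefficient $O(\varepsilon^d)$. Each factor $\mu^u(x_i,t_i)$ is also a sum of at most $C$ terms. Their monomials $M$ are either 1 or some $u_{z,\alpha}$, with coefficients $O(\tau\varepsilon^{-\deg M})$, which are in particular $O(1)$. Distinct monomials of this second kind use disjoint signs.

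Expanding $\ell_+-\ell_-$ gives at most $C^m$ terms, each with an odd number of factors from $\mu^u$. In each term, some monomial $M$ thus occurs an odd number of times among these factors. The expectation vanishes unless every sign of $M$ also occurs in the assignment factors. In that case those factors supply $\varepsilon^{\deg M}$, which cancels the negative power in one coefficient of $M$. Every term is therefore at most $C^m\tau$ in absolute value, proving (12).

Summing $(\ell_+-\ell_-)^2/\ell_+$ over the $2^{(K+1)m}$ outcomes bounds the squared Hellinger distance of the component by $C^m\tau^2$. Counting spanning trees bounds the expected number of components of size $m\ge2$ by
$$\binom nm m^{m-2}(8h)^{D(m-1)}\le C^mn^mh^{D(m-1)}.$$
Squared Hellinger distance is subadditive over independent components. Averaging over the covariates gives
$$H^2(Q_+,Q_-)\le\tau^2\sum_{m\ge2}C^mn^mh^{D(m-1)}\le Cn^2h^D\tau^2.\qquad∎$$

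Whenever $H^2(Q_+,Q_-)\le1/4$, total variation is at most $1/2$. Every estimator then satisfies
$$\mathbb E_{Q_+}|\hat\theta-\tau|+\mathbb E_{Q_-}|\hat\theta+\tau|\ge2\tau\big(1-\mathrm{TV}(Q_+,Q_-)\big)\ge\tau.\tag{13}$$

### D.2 Theorems 3.4 and 3.5

In the local setting, Lemma A.1(c) gives (9) with $b=\chi_S$ and $j=\kappa(S)$. In the global setting, take the constant design and the function $b$ from Lemma A.1(e), with $j=\gamma(S)$. In both cases $\theta_S=\pm\tau$ under $P^u_\pm$, because each $\phi_\alpha$ is $F$-valued.

**Fitted models.** Use $c_0\delta$ and $c_0\varepsilon$ in (10), for a small constant $c_0$, and add $\hat g(X,T)$ to $Y$. All the laws then belong to $\mathcal P_{\rm fit}$ with $\hat e=e^\circ$. Taking $h$ sufficiently small, Lemma D.1 and (13) give $\mathfrak R_n\ge c\delta\varepsilon^j$.

**Smooth models.** Suppose $\sigma=\beta+js<D/2$, and set
$$h=n^{-2/(2\sigma+D)},\qquad\delta=c_0h^\beta,\qquad\varepsilon=c_0h^s.$$
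Only boundedly many bumps meet any point, so $\|e^u-e^\circ\|_{C^s}\le Cc_0$ and $\|\mu^u\|_{C^\beta}\le Cc_0$. The laws belong to $\mathcal P_{\rm smooth}$ for small $c_0$. Moreover, $nh^D\to0$ and $n^2h^D\tau^2=c_0^{2j+2}$. For small $c_0$ and large $n$, Lemma D.1 and (13) give
$$\mathfrak R_n\ge\tau/2\ge c\,n^{-2\sigma/(2\sigma+D)}.$$

**The parametric term.** Keep the design equal to $e^\circ$, and let $Y$ be a sign with mean $\pm\chi_S(T)/(8\sqrt n)$. For fitted models, add $\hat g$. The two sample laws have $H^2\le1/32$, so (13) gives $\mathfrak R_n\ge cn^{-1/2}$. This also covers $\sigma\ge D/2$ and, after adjusting $c$, the remaining small values of $n$. ∎

### D.3 Proposition 3.6

For (i), Appendix B shows that $\chi_S\in\mathcal A_j$ for each stated exponent $j$. This gives (9) at every reference design, and Appendix D.2 applies unchanged.

For (ii), node 1 has no parents and $\chi_Sp_e=\chi_S(t_1+e_1)\,\partial_1p_e$. Since $F=\mathbb R^\Omega$, this is (9) with $j=1$. Under $P^u_\pm$, the average effect is
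$$\pm\Big(\tau-\delta\sum_zu_z\int_{[0,1]^D}\omega_z(x)\,e_1^\circ(x)\,dx\Big),$$
where the $u_z$ are independent signs. The random term has mean absolute value $O(\delta h^{D/2})$. Thus (13) gives $\mathfrak R_n\ge\tau/2-C\delta h^{D/2}$.

For fitted models, adding $\hat g$ shifts the target by a known constant, and we let $h\to0$. For smooth models with $\beta+s<D/2$, we have $h^{D/2}=o(h^s)$, so the correction is $o(\tau)$. The parametric argument for $\mathcal P_{\rm smooth}$ is unchanged. ∎
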